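# Neural Networks with Natural Weights Imitate Every Smoothed Learning Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning guarantees for neural networks often assume that the labels come from a network with generic weights. Daniely and Vardi showed that this assumption alone does not make depth-2 networks learnable. Their hard inputs are artificial, so one may hope that generic weights help once the data also looks natural. We show that they do not.

Take any suitably normalized labeled distribution in dimension $n$, with a little Gaussian noise added to its inputs, and a randomly initialized ReLU network of depth up to $n^{\Omega(1)}$. Under the learning with errors assumption, there is an input distribution on which the examples labeled by this network are computationally indistinguishable from the given data. The labels are noiseless, apart from rounding to $n^{\Omega(1)}$ bits.

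Consequently, an efficient learning guarantee that assumes natural weights and an efficiently testable property of the data remains true, on smoothed data, when the network is deleted from its hypotheses. In particular, random networks cannot be learned even weakly on inputs that are indistinguishable from standard Gaussians.

## 1 Introduction

Neural networks are trained successfully every day, yet learning them is intractable in the worst case. Positive results therefore restrict the weights of the target network, the input distribution, or both. A basic question is which restrictions can account for efficient learning.

Daniely and Vardi [DV20] call a property of the weights *natural* if it holds with high probability in a random network. They proved that no natural property makes depth-2 networks learnable under all input distributions. Their hard inputs are linear images of encoded Boolean formulas, and their networks end with a clipping operation. They asked about removing the clipping, reducing the input norm, and treating other architectures.

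A more hopeful possibility survives their result. Natural weights might suffice whenever the data passes suitable checks, say on its moments, margins or tails. There is evidence for this: depth-2 networks with generic weights are efficiently learnable on Gaussian inputs [ATV21].

In this work we rule out this possibility for all efficient checks at once. Our main theorem says that **a random network can imitate any smoothed learning problem**. Start from any distribution on normalized inputs and bounded labels, and add slight Gaussian noise to the inputs. The labels may be noisy, or may come from a function that no small network computes. Now draw a ReLU network with the standard Gaussian initialization. We show that the data can be reweighted so that this untrained network outputs every label correctly, and that under the learning with errors (LWE) assumption no efficient algorithm detects the reweighting.

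Thus, if an efficient learner succeeds on all data that passes a test and is labeled by a network with natural weights, then it succeeds on all smoothed data that passes the test. Choosing labels that are independent of the inputs gives hardness of learning random networks on Gaussian-looking inputs. This holds without clipping, at the standard input scale, and for deep and overparameterized architectures.

### Related work

**Hardness of learning neural networks.** Hardness under Gaussian inputs is known for specially constructed networks [DV21, CGKM22, LZZ24] and for small perturbations of such networks [DSV23a]. These weights are far from those of a random initialization.

**Learning random neural networks.** The closest work is [DV20]. We follow its model, in which the input distribution may depend on the weights. Some dependence is necessary for hardness at constant error: under a fixed distribution on the sphere, random constant-depth networks admit a polynomial-time approximation scheme [DSV23b]. Statistical query lower bounds at superlogarithmic depth appear in [DGKP19, AAK21].

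Our theorem does not subsume [DV20], which covers exact labels, $O(\log^2 n)$ neurons, convolutions and non-Gaussian weights, under a different assumption.

**Controlling a network through its inputs.** Small perturbations can flip the output of a random network [DS20, BBC21], and random depth-2 networks can be reprogrammed for particular classification tasks [EL22]. These works do not hide the perturbation. Undetectable backdoors [GKVZ22, BRV26] hide a change in the model, whereas we hide a change in the labeled data. Testing the assumptions of a learner was proposed in [RV23], and Corollary 3.1 is in the spirit of the natural proofs barrier [RR97].

**Techniques.** Hiding a periodic pattern along a secret direction is the idea behind continuous LWE [BRST21]. We lift and rotate LWE samples as in [GVV22]. The correlation between a ReLU and a rapidly oscillating function was used for agnostic hardness in [DKR23]. Our main new ingredient is a feedback scheme that amplifies this weak correlation into control of the output to exponentially small error.

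Section 2 gives the definitions and Section 3 the results. Section 4 explains the ideas, and Section 5 contains the proofs.

## 2 Preliminaries

### 2.1 The LWE assumption

Let $s$ be uniform in $\{\pm1\}^\lambda$. An *LWE sample* is $(a,\langle a,s\rangle+e \bmod q)$, where $a$ is uniform in $\mathbb Z_q^\lambda$ and $e\sim\chi$. We say that $\mathrm{LWE}(\lambda,k)$ is *hard* if the following holds for some $q\in[2^k,2^{2k}]$ and some $\chi$ supported on integers of absolute value at most $2^{-k}q$: no circuit of size $2^k$ distinguishes independent LWE samples from uniform ones with advantage $2^{-k}$.

**Assumption 2.1.** For some $\delta\in(0,1)$, $\mathrm{LWE}(\lambda,\lfloor\lambda^\delta\rfloor)$ is hard for all large $\lambda$.

This is non-uniform subexponential LWE, with a subexponential modulus-to-noise ratio. LWE is supported by reductions from worst-case lattice problems [Reg09], and binary secrets cost only a polynomial loss in the parameters [Mic18].

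### 2.2 Random networks and smoothed tasks

We consider networks
$$f_W(x)=W_L[W_{L-1}\cdots[W_1x]_+\cdots]_+,$$
where $[z]_+=\max\{z,0\}$. The input dimension is $n$, the hidden widths are $m=m_1,\dots,m_{L-1}$, and there is one output. In a *random network* the weights are independent centered Gaussians, with variance $1/n$ in $W_1$ and $2/m_{\ell-1}$ in $W_\ell$ for $\ell\ge2$.

The label $h_W(x)$ is $f_W(x)$ rounded to the nearest multiple of $2^{-B}$. Let $N$ be the number of weights and let $d=\min\{n,m_1,\dots,m_{L-1}\}$. Throughout, $\lambda$ is large and
$$2\le L\le\lambda,\qquad d\ge\lambda^{C_0},\qquad \log_2N\le B\le\lambda. \tag{1}$$
We take $C_0=2100$, with no attempt at optimization.

A *smoothed task* $\mathcal S$ is the law of $(z+\tau g,\,y)$, where $\tau\ge\lambda^{-12}$ and $g\sim\mathcal N(0,I_n)$ is independent of $(z,y)$. The law of $(z,y)$ is arbitrary, subject to
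$$y\in[-1,1]\cap2^{-B}\mathbb Z,\qquad \tfrac14\le\|z\|^2/n+\tau^2\le4.$$
For example, $z=0$ and $\tau=1$ give standard Gaussian inputs.

The *loss* of a predictor is its expected squared error, and predictions lie in $[-1,1]$. An algorithm is *small* if it, and any predictor it returns, is a circuit of size at most $2^{B/20}$. If $B=\omega(\log n)$, every polynomial-time algorithm is small.

### 2.3 Notations and terminology

A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $e^{-\Omega(\lambda^2)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability. Union bounds over $2^{O(\lambda)}$ such events are used without comment.

We write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2)$. A *tilt* is a nonnegative 1-periodic function with mean 1. We use the following consequence of Poisson summation.

**Fact 2.1.** If $Z$ is Gaussian, with any mean and standard deviation at least $\lambda$, then the density of $Z \bmod 1$ is within $e^{-\lambda^2}$ of 1.

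Circuits read real numbers in binary. As is customary for continuous LWE, we describe the reduction in real arithmetic, to be carried out with $2^{O(B)}$ bits.

## 3 Results

### 3.1 Random networks imitate every smoothed task

**Theorem 3.1.** Assume (1), and let $\mathcal S$ be a smoothed task. One can draw a random network $W$ together with an input distribution $\mathcal D$ so that the law $\mathcal R$ of $(x,h_W(x))$, for $x\sim\mathcal D$, has the following properties.

1. W.o.p., $\mathcal R\le\exp(\lambda^{C_0})\cdot\mathcal S$ as measures.
2. For every fixed function $\phi$ with $|\phi|\le1$, the difference $|\mathbb E_{\mathcal R}\phi-\mathbb E_{\mathcal S}\phi|$ is negligible w.o.p.
3. Suppose that $\mathrm{LWE}(\lambda,k)$ is hard for some $k\ge C_1B$, where $C_1$ is an absolute constant. Then no circuit of size $2^B$ distinguishes independent samples of $\mathcal R$ from independent samples of $\mathcal S$ with advantage $2^{-B}$. This holds even if the circuit is given all of $W$ except a fixed $o(1)$ fraction of the rows of $W_1$.

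The probabilities in Part 3 include the draw of $(W,\mathcal D)$. Parts 1 and 2 are unconditional, and Part 2 says that statistical queries cannot separate $\mathcal R$ from $\mathcal S$.

For networks of polynomial size, Assumption 2.1 gives two useful regimes:

- If all widths are $n^{\Omega(1)}$, we may take $\lambda$ and $B$ to be $n^{\Omega(1)}$.
- If all widths exceed a sufficiently large power of $\log n$, we may take $\lambda=\operatorname{polylog}(n)$ and $B=\lceil\log^2n\rceil$.

In both regimes the widths may be much larger than $n$.

### 3.2 Consequences for learning

Both corollaries assume the hypothesis of Part 3. The first removes the network from a learning guarantee. Its tester sees labeled examples, and its property of the weights need not be checkable.

**Corollary 3.1.** Let $\mathcal P$ be a property that a random network has with probability at least $2^{-B/2}$. Let $\mathcal T$ be a small tester and $\mathcal L$ a small learner. Suppose that $\mathcal L$ attains loss at most $\epsilon$, with probability at least $3/4$, on every distribution of examples $(x,h_W(x))$ such that $W$ satisfies $\mathcal P$ and $\mathcal T$ accepts with probability at least $1/2$.

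Then $\mathcal L$ attains loss at most $\epsilon+2^{-B/20}$, with probability at least $2/3$, on **every** smoothed task that $\mathcal T$ accepts with probability at least $2/3$.

**Corollary 3.2.** Let $\mathcal D_0$ be the input distribution of any smoothed task, for example $\mathcal N(0,I_n)$. One can draw a random network $W$ and a distribution $\mathcal D$, indistinguishable from $\mathcal D_0$ as in Part 3, such that w.o.p. the labels under $\mathcal D$ lie in $\{\pm1\}$. Every small learner has loss at least $1-2^{-B/20}$ on $\mathcal D$, except with probability $O(2^{-B})$.

The zero predictor has loss 1, so even weak learning is hard. The next theorem shows that the density ratio in Part 1 cannot be replaced by a constant.

**Theorem 3.2.** Let $f$ be $O(1)$-Lipschitz, and let $\mathcal D\le e^H\cdot\mathcal N(0,I_n)$ with $H\ge1$. Suppose that the label is a function of $x$ that, on $\mathcal D$, lies in $[-1,1]$ and is within $o(1)$ of $f(x)$. For every constant $\epsilon>0$, polynomial regression attains expected loss at most $\epsilon$ in time $n^{O(H^2)}$.

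A random network of constant depth and equal widths $m\le n$ is $O(1)$-Lipschitz w.o.p., since its weight matrices have bounded operator norms. Take $\lambda=\lfloor H^{1/C_0}\rfloor$ and $B=\lfloor\lfloor\lambda^\delta\rfloor/C_1\rfloor$. Under Assumption 2.1, learning such networks from bounded labels at density ratio $e^H$ then takes time $\exp(H^{\Theta(1)})$, throughout the range $\operatorname{polylog}(n)\le H\le m$.

**Open questions.** We do not know whether hardness starts as soon as $H=\omega(1)$. It would also be interesting to prove Theorem 3.1 for discrete weights, convolutional layers or smooth activations. We make no claim about labels with more than $\lambda$ bits of precision. In related problems, exponentially precise labels can be exploited by lattice reduction [SZB21].

## 4 Main proof ideas

Reweight the inputs by $1+p\cos(2\pi\gamma\langle w,x\rangle)$, where $w$ is the weight vector of a hidden neuron. For large $\gamma$ this is undetectable without knowing $w$. However, the ReLU has a kink, so the mean output of the neuron moves by order $p/\gamma^2$. In a group of $M$ neurons we can align these shifts to obtain a total of order $pM/\gamma^2$, while the fluctuations are only of order $\sqrt M$.

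One group brings the output close to the desired label. This is not enough, because the remaining error depends on the secret weights and may reveal them. We therefore let a second, smaller group correct the error of the first, and so on. Each group writes one signed binary digit of the correction.

This process stalls when the groups become so small that their fluctuations exceed their influence. To continue, we split a weight vector as $w=\sqrt{1-\eta^2}\,u+\eta v$. A periodic reweighting along $u$ forces $\gamma\langle u,x\rangle$ to be extremely close to an integer. With probability of order $1/\gamma$ this integer is zero, and the neuron is *parked* at its kink. It then behaves like $\eta[\langle v,x\rangle]_+$. Parked neurons give us groups at exponentially small scales $\eta$.

Each reweighting is chosen using only the secrets that precede it. Hence the reweightings can be removed one at a time, starting from the last. The reduction never has to evaluate the whole network.

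### Proof structure

Section 5.1 shows that the upper layers are nearly linear on the region we use. Sections 5.2 and 5.3 define the reweighting and bound its moments. Section 5.4 shows that it produces the right labels. Sections 5.5 and 5.6 give the reduction from LWE. Sections 5.7 and 5.8 prove the remaining statements.

## 5 Proofs

### 5.1 Two properties of the upper layers

By positive homogeneity, we may rescale the layers and write
$$f_W(x)=\sqrt{2/m}\;G([W_1x]_+),\qquad G(h)=\langle w^{\rm out},[W_{L-1}\cdots[W_2h]_+\cdots]_+\rangle .$$
Here $w^{\rm out}$ is a standard Gaussian vector, and $W_\ell$ now has entries of variance $2/m_\ell$ for $2\le\ell<L$. If $L=2$, then $G(h)=\langle w^{\rm out},h\rangle$.

Let $D_\ell$ be the diagonal 0/1 matrix of the active neurons in layer $\ell$, and put
$$\nabla G(h)=W_2^\top D_2\cdots W_{L-1}^\top D_{L-1}w^{\rm out}.$$
Note that $G(h)=\langle\nabla G(h),h\rangle$. The next two lemmas use known methods: the sign-flipping argument of [HN20], and local linearity as in [BBC21].

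**Lemma 5.1.** For fixed $h\ne0$, there is a coupling with $\xi\sim\mathcal N(0,I_m)$ such that w.o.p. $\nabla G(h)$ equals $\xi$ times a scalar $1+o(1)$.

*Proof.* Let $\Sigma_1=I$, and let $\Sigma_2,\dots,\Sigma_{L-1}$ be independent uniform diagonal sign matrices. Replace $W_\ell$ by $\Sigma_\ell W_\ell\Sigma_{\ell-1}$ and $w^{\rm out}$ by $\Sigma_{L-1}w^{\rm out}$. This preserves the law of the network. In the formula for the gradient the signs cancel, so only the masks $D_\ell$ change.

Given the original weights and the earlier signs, $\Sigma_\ell$ makes the new mask uniform, unless the preceding layer is entirely inactive. That exception has probability at most $L2^{-d}$. We may therefore take the masks to be uniform, mutually independent, and independent of the weights.

Now multiply from the right. If $\xi_\ell$ is standard Gaussian, then $W_\ell^\top D_\ell\xi_\ell$ is a new standard Gaussian vector times $(2\|D_\ell\xi_\ell\|^2/m_\ell)^{1/2}$. This factor is $1\pm\lambda^{-2}$ w.o.p., and there are at most $\lambda$ factors. ∎

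**Lemma 5.2.** Let $\rho\le1/\lambda$, and let $h,h'$ be fixed vectors within distance $\rho\|h^*\|$ of a fixed $h^*\ne0$. For every $t>0$,
$$|G(h')-G(h)-\langle\nabla G(h^*),h'-h\rangle|=O(tL\rho^{1/4})\,\|h'-h\|,$$
except with probability $O(L)e^{-\Omega(\rho^2d)}+2e^{-t^2/2}$.

*Proof.* Expose the layers in order. Let $z^*,z,z'$ be the three activation vectors at the current layer, and let $w_i$ be the rows of the next matrix $W_\ell$. If $0\le\phi(w)\le\langle w,b\rangle^2$ for a fixed vector $b$, then Bernstein's inequality gives
$$\Big|\sum_i\phi(w_i)-\mathbb E\sum_i\phi(w_i)\Big|\le\rho\|b\|^2, \tag{2}$$
except with probability $2e^{-\Omega(\rho^2d)}$. Let $D_\ell$ be the mask at $z^*$. Pairing $w$ with $-w$ shows that
$$\mathbb E\|D_\ell W_\ell b\|^2=\|b\|^2,\qquad \mathbb E\|[W_\ell b]_+-[W_\ell b']_+\|^2\le\|b-b'\|^2 .$$
By (2), each layer changes $\|z^*\|^2$ by a factor $1\pm\rho$, and increases the three squared distances by a factor at most $1+\rho$. Since $\rho L\le1$, at every layer $z$ and $z'$ are within angle $O(\rho)$ of $z^*$, and $\|z'-z\|=O(\|h'-h\|)$.

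Define the vector $\varepsilon$ by
$$[W_\ell z']_+-[W_\ell z]_+=D_\ell W_\ell(z'-z)+\varepsilon .$$
Then $|\varepsilon_i|\le|\langle w_i,z'-z\rangle|$. Also, $\varepsilon_i=0$ unless the three preactivations differ in sign, which has probability $O(\rho)$. Cauchy–Schwarz and (2) give $\|\varepsilon\|^2=O(\sqrt\rho)\|z'-z\|^2$.

Let $b$ be the difference between $z'-z$ and its linearization at $h^*$. Initially $b=0$. Each layer replaces $b$ by $D_\ell W_\ell b+\varepsilon$, and (2) gives $\|D_\ell W_\ell b\|\le(1+\rho)\|b\|$. At the last hidden layer, therefore, $\|b\|=O(L\rho^{1/4})\|h'-h\|$. The quantity to be bounded is $|\langle w^{\rm out},b\rangle|$, and $w^{\rm out}$ is independent of $b$. ∎

### 5.2 The reweighting

**Parameters.** Put
$$\tau_0=\lambda^{-12},\quad\gamma=\lambda^{14},\quad\theta=\gamma^{20},\quad R=2B,\quad\omega=2^{-3B}.$$
By (1), $2^B\ge d\ge\gamma^{150}$. Let $M_*$ and $M_1$ be the least powers of 4 with $M_*\ge\lambda\theta^2\gamma^6$ and $M_1\ge\lambda^4m/\theta^2$. Define
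$$M_r=\max\{4^{1-r}M_1,M_*\},\quad\Delta_r=2^{1-r}\sqrt{M_1},\quad\eta_r=\frac{\Delta_r}{\sqrt{M_r}},\quad K=8\lambda^2M_*.$$
Then $K=\Theta(\lambda^3\gamma^{46})\le\gamma^{47}$ and $\sum_{r\le R}M_r\le2M_1=o(m)$. Also, $2^{-2B}\le\eta_r\le1$ for $r\le R$.

**Weights.** Fix disjoint groups $I_1,\dots,I_R$ of first-layer neurons, with $|I_r|=M_r$. The other rows of $W_1$ and all the upper layers are *public*. A group is *coarse* if $\eta_r=1$, and *fine* otherwise. For $j\in I_r$, generate row $j$ as
$$w_j=\sqrt{1-\eta_r^2}\,u_j+\eta_rv_j,$$
with independent $u_j,v_j\sim\mathcal N(0,I_n/n)$. In coarse groups $u_j$ is omitted. The network then has the required law.

We call $u_j$ a *parking vector* and $v_j$ a *steering vector*. List them as $\kappa_1,\dots,\kappa_T$: first all the parking vectors, and then the steering vectors, group by group. Note that $T\le m$.

**Examples.** By splitting the Gaussian noise, write the input of $\mathcal S$ as $x=\bar x+\tau_0g$, with $g$ standard Gaussian and independent of $(\bar x,y)$. Let $\mu$ be the law of $X=(\bar x,x,y)$. Call $X$ *typical* if
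$$\bar\sigma:=\|\bar x\|/\sqrt n\in[1/3,3]\qquad\text{and}\qquad\|x-\bar x\|\le2\tau_0\sqrt n .$$
This fails with probability $e^{-\Omega(n)}$.

For $j\in I_r$, put $\beta_j=\sqrt{1-\eta_r^2}\langle u_j,x\rangle$, so that $\beta_j=0$ in coarse groups. Neuron $j$ is *parked* if its group is coarse or $|\gamma\langle u_j,x\rangle|\le\omega$.

For $0\le r\le R$, obtain $h^r$ from $[W_1x]_+$ by replacing coordinate $j$ with $[\beta_j]_+$ for every $j\in I_{r+1}\cup\dots\cup I_R$. The error after round $r$ is
$$E_r=G(h^r)-y\sqrt{m/2}.$$
Let $\bar h_j=[\langle w_j,\bar x\rangle]_+$ for public $j$, and $\bar h_j=0$ otherwise. Let $\epsilon_j\in\{\pm1\}$ be the sign of $(\nabla G(\bar h))_j$.

**Tilts.** For atypical $X$, all tilts are identically 1. For typical $X$, let $a_r=1$ in coarse groups and $a_r=\varphi_{\bar\sigma}(0)/\gamma$ in fine groups. Put
$$\Gamma=\frac{\varphi_{\bar\sigma}(0)}{(2\pi\gamma)^2},\qquad p_r=\frac{\theta}{\sqrt{2/\pi}\;\Gamma a_r\sqrt{M_r}} .$$
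Then $M_rp_r^2=O(\theta^2\gamma^6)=o(M_*)$, and in particular $p_r=o(1)$. Given digits $c\in\{-1,0,1\}^R$, assign a tilt $\psi_t$ to each $\kappa_t$:

- A parking vector gets the tilt that equals $1/(2\omega)$ on $\mathbb Z+[-\omega,\omega]$ and 0 elsewhere.
- A steering vector $v_j$ with $j\in I_r$ gets $\vartheta\mapsto1+c_r\epsilon_jp_r\cos(2\pi\vartheta)$ if $j$ is parked, and the constant 1 otherwise.

Finally, let $c_r(X)$ be the element of $\{-1,0,1\}$ nearest to $E_{r-1}/(\theta\Delta_r)$, with ties broken by a fixed rule. Define
$$\Lambda_t^c(X)=\prod_{i\le t}\psi_i(\gamma\langle\kappa_i,x\rangle),\qquad\Lambda_t(X)=\Lambda_t^{c(X)}(X).$$
In both products, **the function $\psi_t$ is determined by $X$, the public weights and $\kappa_1,\dots,\kappa_{t-1}$**. Indeed, $E_{r-1}$ does not involve the steering vectors of groups $r,\dots,R$.

### 5.3 Moments of the reweighting

**Lemma 5.3.** Let $\Lambda$ be any of the functions $\Lambda_t$ or $\Lambda_t^c$. Take probabilities over the public weights and the $\kappa_i$.

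(a) For every $X$, we have $\mathbb E\Lambda(X)=1\pm\mathrm{negl}$ and $\mathbb E\Lambda(X)^2\le e^K$.

(b) For every fixed $\phi$ with $|\phi|\le1$, the quantity $|\int\phi\cdot(\Lambda-1)\,d\mu|$ is negligible w.o.p.

*Proof.* (a) We may assume that $X$ is typical. Integrate out $\kappa_t,\kappa_{t-1},\dots$ in this order. By Fact 2.1, each contributes a factor $1\pm e^{-\lambda^2}$ to the mean.

For the second moment, each contributes at most $1+e^{-\lambda^2}$ times an upper bound on $\int_0^1\psi_i^2$. There are at most $RM_*$ parking vectors, each with bound $e^{3\lambda}$. A steering vector in group $r$ has bound $1+p_r^2\le e^{M_*/M_r}$. The product is at most $2\exp((3\lambda+1)RM_*)\le e^K$.

(b) Draw independent $X,X'\sim\mu$. Except with probability $e^{-\Omega(n)}$, both are typical and $x'$ is at distance at least $\tau_0\sqrt n/2$ from the line spanned by $x$. For such a pair, the conditional standard deviation of $\gamma\langle\kappa_i,x'\rangle$ given $\langle\kappa_i,x\rangle$ is at least $\gamma\tau_0/2\ge\lambda$. The two phases therefore have joint density $1\pm3e^{-\lambda^2}$ modulo 1.

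Integrating as in (a) gives $\mathbb E\Lambda(X)\Lambda(X')=1\pm\mathrm{negl}$. Hence $\mathbb E(\Lambda(X)-1)(\Lambda(X')-1)$ is negligible in absolute value. For the exceptional pairs it is $O(e^K)$ by (a), and $K=o(n)$. Thus $\int\phi\cdot(\Lambda-1)\,d\mu$ has a negligible second moment, and Markov's inequality applies. ∎

Call an event *very rare* if its probability, without any reweighting, is $O(e^{-2K})$. By Cauchy–Schwarz and (a),
$$\mathbb E[\Lambda\,\mathbf 1_{\mathcal E}]=O(e^{-K/2})\quad\text{for every very rare event }\mathcal E. \tag{3}$$
This holds both for a fixed $X$ and for $X\sim\mu$.

### 5.4 The network outputs the prescribed label

**Lemma 5.4.** For every typical $X$, the expectation $\mathbb E[\Lambda_T(X)\,\mathbf 1\{h_W(x)\ne y\}]$ is negligible.

*Proof.* Fix $X$, and let $\sigma=\|x\|/\sqrt n=\bar\sigma+o(1)$. Fix also a digit vector $c$. Define a law $Q$ on the weights as follows. Draw the public weights as usual. Then draw each $\kappa_t$ in turn from its Gaussian law, reweighted by $\psi_t(\gamma\langle\kappa_t,x\rangle)$ and normalized.

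By Fact 2.1, $Q$ has density $(1\pm\mathrm{negl})\Lambda_T^c(X)$ with respect to the original law. By (3), very rare events are negligible under $Q$. We claim that, w.o.p. under $Q$,
$$|E_0|\le\theta\Delta_1,\qquad|E_r-E_{r-1}+c_r\theta\Delta_r|\le\theta\Delta_r/4\quad(1\le r\le R). \tag{4}$$

*Step 1: the starting point.* Gaussian concentration shows that, outside a very rare event,
$$\|h^0\|=\Theta(\sqrt m),\qquad\|h^0-\bar h\|=O(\tau_0\sqrt m).$$
For the second bound, the public coordinates contribute at most $\sum_j\langle w_j,x-\bar x\rangle^2$ to the squared distance. The other coordinates contribute at most $\sum_j\beta_j^2$, which has at most $RM_*\le K=o(\tau_0^2m)$ nonzero terms.

Under $Q$, the neurons of a fine group are parked independently, each with probability
$$(1+o(1))\,\varphi_\sigma(0)\cdot\frac{2\omega}{\gamma}\cdot\frac1{2\omega}=(1+o(1))a_r .$$
So w.o.p. the set $J_r$ of parked neurons in $I_r$ has size $(1+o(1))a_rM_r\ge\gamma^{44}$.

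Condition on the public rows and the parking vectors. The upper layers still have their original law. For $j\in I_r$, define
$$Y_j(\zeta)=[\beta_j+\eta_r\zeta]_+-[\beta_j]_+,\qquad\nu_j=\int Y_j\varphi_\sigma=O(\eta_r).$$
Let $\alpha=\nabla G(h^0)$. By Lemma 5.1, w.o.p. $|G(h^0)|=|\langle\alpha,h^0\rangle|=O(\lambda\sqrt m)$. Since $\theta\Delta_1\ge\lambda^2\sqrt m$, this proves the first part of (4). The same lemma gives, w.o.p.,
$$\sum_{j\in J_r}|\alpha_j|=(1+o(1))\sqrt{2/\pi}\,a_rM_r,\qquad\sum_{j\in I_r}\alpha_j^2=O(M_r),\qquad\Big|\sum_{j\in I_r}\alpha_j\nu_j\Big|=O(\lambda\Delta_r). \tag{5}$$

Next apply Lemma 5.2 twice, with $h^*=h^0$ and with $h^*=\bar h$. In both cases take $h=h^0$, let $h'-h$ be the $j$-th unit vector, and use $\rho=\Theta(\tau_0)$ and $t=\lambda$. Subtracting gives $|\alpha_j-(\nabla G(\bar h))_j|=O(1/\lambda)$ w.o.p. Hence
$$\epsilon_j\alpha_j=|\alpha_j|+O(1/\lambda). \tag{6}$$

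*Step 2: the linear part of a round.* Now condition also on the upper layers. The variables $\zeta_j=\langle v_j,x\rangle$ are independent, with densities at most $2\varphi_\sigma$, and
$$\langle\alpha,h^r-h^{r-1}\rangle=\sum_{j\in I_r}\alpha_jY_j(\zeta_j).$$
Three integrations by parts give
$$\int_0^\infty\zeta\varphi_\sigma(\zeta)\cos(2\pi\gamma\zeta)\,d\zeta=-\frac{\varphi_\sigma(0)}{(2\pi\gamma)^2}+O(\gamma^{-3})=-(1+o(1))\Gamma .$$
For parked $j$, we have $|Y_j(\zeta)-\eta_r[\zeta]_+|\le2\omega=o(\eta_r\Gamma)$. Therefore
$$\mathbb E_QY_j(\zeta_j)=\nu_j-(1+o(1))\,c_r\epsilon_jp_r\eta_r\Gamma\,\mathbf 1\{j\in J_r\}+O(\eta_re^{-\lambda^2}).$$
By (5), (6) and the definition of $p_r$, the sum $\sum_{j\in I_r}\alpha_jY_j(\zeta_j)$ has mean $-c_r\theta\Delta_r+o(\theta\Delta_r)$.

Each $Y_j(\zeta_j)$ is subgaussian with parameter $O(\eta_r)$. So w.o.p. the sum is within $O(\lambda\Delta_r)$ of its mean, and $\sum_{j\in I_r}Y_j(\zeta_j)^2=O(\Delta_r^2)$. Thus
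$$\langle\alpha,h^r-h^{r-1}\rangle=-c_r\theta\Delta_r+o(\theta\Delta_r),\qquad\|h^r-h^{r-1}\|=O(\Delta_r). \tag{7}$$
Summing over the rounds gives $\|h^r-h^0\|=O(\Delta_1)\le\gamma^{-16}\|h^0\|$.

*Step 3: the nonlinear part.* Under the original law, $h^0,\dots,h^R$ are independent of the upper layers. Apply Lemma 5.2 there, with $h^*=h^0$, $\rho=\gamma^{-16}$ and $t=2\sqrt K$. Since $\rho^2d\ge\gamma^{118}$, it is very rare that the distance bounds of Step 2 hold while the following bound fails:
$$|E_r-E_{r-1}-\langle\alpha,h^r-h^{r-1}\rangle|=O(\sqrt K\lambda\gamma^{-4})\Delta_r=o(\theta\Delta_r).$$
So this bound also holds w.o.p. under $Q$. Together with (7), it proves (4).

*Conclusion.* Suppose that (4) holds and $c=c(X)$. If $|E_{r-1}|\le\frac32\theta\Delta_r$, then the choice of $c_r$ gives $|E_{r-1}-c_r\theta\Delta_r|\le\frac12\theta\Delta_r$. Hence $|E_r|\le\frac34\theta\Delta_r=\frac32\theta\Delta_{r+1}$. By induction,
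$$|f_W(x)-y|=\sqrt{2/m}\,|E_R|=O(\lambda^22^{-2B})<2^{-B-1},$$
and so $h_W(x)=y$. It follows that
$$\Lambda_T\,\mathbf 1\{h_W(x)\ne y\}\le\sum_c\Lambda_T^c\,\mathbf 1\{(4)\text{ fails for }c\}.$$
There are $3^R=2^{O(\lambda)}$ terms, each with negligible expectation. ∎

**Proof of Parts 1 and 2 of Theorem 3.1.** Let $\mu_t$ be the probability measure proportional to $\Lambda_t\mu$, and let
$$\mathcal G=\{X:\ h_W(x)=y,\ \Lambda_T(X)\le e^{2K}\}.$$
The expectation of $\int_{\mathcal G^c}\Lambda_T\,d\mu$ is negligible. This follows from Lemma 5.4, the second moment bound in Lemma 5.3(a), and the fact that atypical examples have weight 1. By Markov's inequality and Lemma 5.3(b), w.o.p. this integral is negligible and $\int\Lambda_T\,d\mu=1\pm\mathrm{negl}$.

Define $\mathcal D$ as the law of $x$ under $\mu_T$ conditioned on $\mathcal G$, and arbitrarily if $\mathcal G$ has measure zero. Then w.o.p. $\mathcal R\le2e^{2K}\mathcal S$, which proves Part 1. Also, w.o.p. $\mathcal R$ is negligibly close in total variation to the law of $(x,y)$ under $\mu_T$. Part 2 now follows from Lemma 5.3(b). ∎

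### 5.5 An envelope for rejection sampling

The reduction must resample an example from $\mu_{t-1}$ along a low-dimensional subspace. The next lemma makes this affordable.

Fix $t$. Let $V$ be the span of the parking vectors among $\kappa_1,\dots,\kappa_{t-1}$, so that $\dim V\le RM_*\le n/2$. Let $F$ be a uniformly random $\lambda$-dimensional subspace of $V^\perp$. The *fiber* of $X$ consists of all $(\bar x,x',y)$ with $x'-x\in F$. Under $\mu$, conditioned on a fiber, the $F$-component of $x-\bar x$ is $\mathcal N(0,\tau_0^2I_F)$.

Let $\bar\Lambda^c$ be the conditional mean of $\Lambda^c_{t-1}$ on the fiber, and put $\Lambda^*=4\sum_c\bar\Lambda^c$. This function is constant on fibers.

**Lemma 5.5.** W.o.p., $Z^*:=\int\Lambda^*d\mu\le8\cdot3^R$, and $\int[\Lambda_{t-1}-\Lambda^*]_+\,d\mu$ is negligible.

*Proof.* The first claim follows from Lemma 5.3(b). For the second, write $\Lambda^c=\Lambda^c_{t-1}$ and note that
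$$[\Lambda_{t-1}-\Lambda^*]_+\le\sum_c\Lambda^c\,\mathbf 1\{\Lambda^c>4\bar\Lambda^c\}.$$
By (3) and Markov's inequality, it suffices to show that $\Lambda^c(X)>4\bar\Lambda^c(X)$ is very rare when $X\sim\mu$.

Let $X'$ be a fresh draw from the fiber of $X$. On the event in question, Markov's inequality gives $\Lambda^c(X')<\Lambda^c(X)/2$ with probability at least $1/2$. So it suffices to show that this last inequality is very rare.

Outside a very rare event, $X$ and $X'$ are typical and $\|x-x'\|^2\le K$. Condition on everything except the steering vectors. Since $x-x'\perp V$, the parking factors agree at $X$ and $X'$, and we may assume that they are nonzero. The steering tilts are also the same functions at both points, because they depend only on $c$, $\bar x$, the public weights and the parked set.

Hence $\log(\Lambda^c(X)/\Lambda^c(X'))$ is a sum of independent terms
$$\log\psi(\gamma\langle v_j,x\rangle)-\log\psi(\gamma\langle v_j,x'\rangle),$$
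where $\psi$ is the tilt of $v_j$. Each term has mean $O(e^{-\lambda^2})$ by Fact 2.1. For $j\in I_r$, its absolute value is at most $O(\gamma p_r)|\langle v_j,x-x'\rangle|$.

Since $\sum_rM_rp_r^2\le K$, the centered sum is subgaussian with variance proxy $O(\gamma^2K^2/n)=O(\gamma^{-54})$. The sum therefore exceeds $\log2$ with probability $e^{-\Omega(\gamma^{54})}$, which is very rare. ∎

### 5.6 The reduction from LWE

We prove Part 3 of Theorem 3.1. Suppose that a circuit $\mathcal A$ of size $2^B$ has advantage $2^{-B}$. In hybrid $t$, it receives the public weights and the pairs $(x,y)$ of $2^B$ independent draws from $\mu_t$. Hybrid 0 gives samples of $\mathcal S$, and hybrid $T$ is negligibly close to samples of $\mathcal R$. Since $T\le2^B$, for some $t$ the circuit distinguishes hybrids $t-1$ and $t$ with advantage at least $2^{-2B-1}$.

**Preprocessing.** This stage does not look at the LWE instance and need not be efficient.

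1. Draw the public weights and $\kappa_1,\dots,\kappa_{t-1}$.
2. Draw a vector from $\mathcal N(0,I_n/n)$. Keep only its projection $\kappa^\parallel$ on $V$ and the length $\ell$ of its projection on $V^\perp$. W.o.p. $\ell\ge1/2$.
3. Draw a uniformly random linear isometry $U:\mathbb R^\lambda\to V^\perp$, and let $F$ be its image.
4. Draw a list of $2^{O(B)}$ independent examples from $\Lambda^*\mu/Z^*$. Store each with its value of $\Lambda^*$ and its signs $\epsilon_j$.

For the unknown LWE secret $s$, define
$$\kappa_t=\kappa^\parallel+\ell\,Us/\sqrt\lambda .$$
For every $s$, this vector has law $\mathcal N(0,I_n/n)$ and is independent of the weights drawn in item 1. With $\Phi(x)=\gamma\ell\,U^\top x/\sqrt\lambda$, we have
$$\gamma\langle\kappa_t,x\rangle=\gamma\langle\kappa^\parallel,x\rangle+\langle s,\Phi(x)\rangle. \tag{8}$$
On a fiber, $\Phi(x)$ determines $x$. Under $\mu$, its coordinates on the fiber are independent Gaussians with standard deviation $\gamma\ell\tau_0/\sqrt\lambda\ge\lambda$.

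**One trial.** Take a new stored example $X$ and a new challenge sample $(a,b)$. Draw $\xi\in[0,1)^\lambda$ and $\xi_0\in[0,1)$ uniformly. Draw $X'$ from $\mu$ on the fiber of $X$, conditioned on
$$\Phi(x')\equiv(a+\xi)/q\pmod{\mathbb Z^\lambda}.$$
This amounts to sampling $\lambda$ one-dimensional discrete Gaussians. Put $\vartheta=\gamma\langle\kappa^\parallel,x'\rangle+(b+\xi_0)/q$, and keep $X'$ with probability
$$\min\Big\{1,\frac{\Lambda_{t-1}(X')}{\Lambda^*(X)}\Big\}\cdot2\omega\,\psi_t(\vartheta).$$
Here $\psi_t\le1/(2\omega)$ is the tilt at $X'$, with the digits $c(X')$. Both $\psi_t$ and $\Lambda_{t-1}(X')$ are computed with $\operatorname{poly}(N)$ operations, without knowing $\kappa_t$.

**The law of a kept example.** Condition on $s$ and on items 1–3. The point $(a+\xi)/q$ is uniform on the torus. By Fact 2.1, $X'$ therefore has density $(1\pm\mathrm{negl})\Lambda^*/Z^*$ with respect to $\mu$. A kept example has sub-probability density $(2\omega/Z^*)\Lambda'$, where
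$$\Lambda'=(1\pm\mathrm{negl})\,\min\{\Lambda_{t-1},\Lambda^*\}\;\mathbb E[\psi_t(\vartheta)\mid X'].$$
Discard the negligible event on which Lemma 5.5 fails or $\ell<1/2$. Since $\psi_t\le2^{O(\lambda)}$, replacing the minimum by $\Lambda_{t-1}$ then changes $\Lambda'$ negligibly in $L^1(\mu)$.

If the challenge is uniform, then $\vartheta$ is uniform modulo 1 and independent of $X'$. So $\Lambda'$ is negligibly close to $\Lambda_{t-1}$.

If the challenge consists of LWE samples, then by (8), $\vartheta$ is within $\varepsilon=(\lambda+2)2^{-k}$ of $\gamma\langle\kappa_t,x'\rangle$ modulo 1. Both kinds of tilt satisfy
$$\int_0^1\sup_{|z|\le\varepsilon}|\psi_t(\vartheta+z)-\psi_t(\vartheta)|\,d\vartheta=O(\varepsilon/\omega).$$
For each fixed $X'$, average this supremum over $\kappa_t$ using Fact 2.1, and then apply Lemma 5.3(a). The expected $L^1(\mu)$ distance between $\Lambda'$ and $\Lambda_t$ is thus $O(\varepsilon/\omega)+\mathrm{negl}$. This is at most $2^{-8B}$ when $C_1\ge12$.

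**The distinguisher.** By Markov's inequality, in both cases the relevant $L^1$ distance is at most $2^{-4B}$, except with probability $O(2^{-4B})$. By Lemma 5.3(b), w.o.p. $\Lambda_{t-1}$ and $\Lambda_t$ have total mass $1\pm\mathrm{negl}$. Outside these exceptions, the kept examples are independent, and each is within total variation $O(2^{-4B})$ of $\mu_{t-1}$ or $\mu_t$, respectively.

A trial then succeeds with probability at least $\omega/Z^*=2^{-O(B)}$. So $2^{O(B)}$ trials produce $2^B$ examples w.o.p. Running $\mathcal A$ on them distinguishes LWE samples from uniform ones with advantage at least $2^{-2B-1}-O(2^{-3B})$.

The preprocessing is independent of the secret and of the challenge. By averaging, we may fix its outcome without decreasing the advantage, and hardwire it. The resulting circuit has size $2^{O(B)}\operatorname{poly}(k)$. For large enough $C_1$, this contradicts the hardness of $\mathrm{LWE}(\lambda,k)$. ∎

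### 5.7 Proofs of the corollaries

Put $\varepsilon=2^{-B/20}$. By Hoeffding's inequality, $B^2/\varepsilon^2$ fresh examples with labels in $[-1,1]$ estimate the loss of a predictor within $\varepsilon/3$, except with probability $e^{-\Omega(B^2)}$. The labels of $\mathcal R$ lie in $[-1,1]$ w.o.p., by Part 1.

**Proof of Corollary 3.1.** Suppose that a smoothed task $\mathcal S$ violates the conclusion. Consider the circuit that runs $\mathcal T$ and $\mathcal L$ on fresh samples, $B^2$ times each, and estimates the loss of every returned predictor. It outputs 1 if either of the following happens:

- $\mathcal T$ accepts in less than a $7/12$ fraction of its runs.
- More than a $17/24$ fraction of the estimates are at most $\epsilon+\varepsilon/2$.

Its size is below $2^B$. On $\mathcal S$ it outputs 1 with probability $e^{-\Omega(B^2)}$.

Now take $\mathcal R$ from Theorem 3.1, and suppose that Part 1 holds and $W$ satisfies $\mathcal P$. Either $\mathcal T$ accepts $\mathcal R$ with probability below $1/2$, or the guarantee for $\mathcal L$ applies. In both cases the circuit outputs 1 with probability $1-o(1)$. Its advantage is therefore $\Omega(2^{-B/2})$, contradicting Part 3. ∎

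**Proof of Corollary 3.2.** Apply Theorem 3.1 to the task with inputs from $\mathcal D_0$ and independent uniform labels in $\{\pm1\}$. On this task every predictor has loss at least 1. Consider the circuit that runs the learner and checks whether the estimated loss is below $1-\varepsilon/2$. It accepts $\mathcal S$ with probability $e^{-\Omega(B^2)}$, and hence accepts $\mathcal R$ with probability $O(2^{-B})$. A predictor with loss below $1-\varepsilon$ passes the check with probability $1-o(1)$, and the claim follows. ∎

### 5.8 Proof of Theorem 3.2

Let $A=O(1)$ be the Lipschitz constant of $f$. For independent standard Gaussians $x,x'$, put $x_u=x\cos u+x'\sin u$. For $\vartheta\in(0,1)$, let $f_\vartheta(x)=\mathbb E_{x'}f(x_\vartheta)$. As in the Maurey–Pisier proof of Gaussian concentration,
$$f(x)-f(x_\vartheta)=-\int_0^\vartheta\langle\nabla f(x_u),\dot x_u\rangle\,du,$$
where $\dot x_u$ is standard Gaussian and independent of $x_u$. By Jensen's inequality, $f-f_\vartheta$ is subgaussian with variance proxy $A^2\vartheta^2$. Multiplying its tail bound by $e^H$ and integrating gives
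$$\mathbb E_{\mathcal D}(f-f_\vartheta)^2\le2A^2\vartheta^2(H+2).$$

Let $p$ be the truncation of the Hermite expansion of $f_\vartheta$ at degree $j$. Passing from $f$ to $f_\vartheta$ multiplies the degree-$i$ part by $\cos^i\vartheta$, and the Gaussian variance of $f$ is at most $A^2$. Hence
$$\mathbb E_{\mathcal D}(f_\vartheta-p)^2\le A^2e^{H-j\vartheta^2}.$$
Take $\vartheta^2$ to be a small constant multiple of $\epsilon/H$, and take $j=O(H^2)$ large enough. Then $p$ has squared error at most $\epsilon/16$.

Finally, consider least squares over a linear space of dimension $D$, with predictions clipped to $[-1,1]$. For noiseless labels in $[-1,1]$ and $M$ examples, its expected loss is at most $O(D\log M/M)$ plus eight times the least squared error in the space [GKKW02, Theorem 11.3]. Here $D\le(n+1)^j$, so $n^{O(H^2)}$ examples and operations suffice. ∎
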